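\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pf}{\par\smallskip\noindent\textit{Proof.} }

\title{\Large Artificial intelligence surrogates with hidden events:\\
the exact limit of identification from before-and-after data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An artificial intelligence (AI) model, applied to measurements taken before and after treatment, can stand in for a clinical outcome that is years away. Dean et al.\ (2026) showed that this identifies the average treatment effect on the treated when the model's long-range prognosis remains valid in the treated population. We allow the prognosis to be overturned by \textbf{\textit{hidden events}}, such as the stages of a silent toxicity. These follow an unknown Markov process with arbitrary states and rates, and the model needs to be calibrated only at the endpoint. The data are still two measurements per patient and no treated outcomes, but visit times may vary over short windows. If $\rho_j$ bounds the probability of $j$ or more hidden events, we prove that windows of any positive length identify the effect \textbf{\textit{if and only if}} $\sum_j j^{-3/2}\sqrt{\log(1/\rho_j)}=\infty$. The earlier theorem is the case of no hidden events. For progressive processes, we give a weighted before-and-after estimator with finite-sample confidence intervals. We also determine the logarithm of the minimax risk to first order, including at the identification threshold, and show that the estimator attains it.
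\end{abstract}

\section{Introduction}

Heart failure may develop years after a cancer therapy has ended, long after decisions about that therapy have to be made. An electrocardiogram (ECG) can be recorded today, and an AI model trained on untreated patients can turn it into a long-term risk. Dean et al.\ (2026) proposed comparing such risks before and after treatment. They proved that the mean difference is the average treatment effect on the treated (ATT). Their result rests on \textit{comparability} and \textit{surrogacy}, which say that an ECG carries the same prognosis in the treated population, without and with treatment, as it did in training.

Surrogate endpoints have often failed because a treatment acted through a pathway that the surrogate missed (Fleming and DeMets, 1996). A drug may improve today's ECG while starting an injury that shows only later. Patients may also be selected for a reason that no ECG records. Existing remedies rely on additional data, such as treated outcomes, proxies, instruments or completed trials. For a new treatment these may not exist.

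This paper uses a different resource, the timing of the two visits. Under comparability and surrogacy, the mean predicted risk for a fixed future date is the same whenever the ECG is taken. Hidden events make this mean drift. If visit times vary across patients, we see the beginning of the drift. We determine exactly when the beginning fixes the end (Proposition 1). The answer depends on the tail of the \textit{number} of hidden events, and it places no condition on their nature or speed. We then give valid intervals (Proposition 2) and the best possible accuracy (Proposition 3).

\section{Problem Setup}

\subsection{Mathematical Notation}

We follow the notation of Dean et al.\ (2026). Let $X^t(a)$ be the potential measurement at time $t$ under treatment $a\in\{0,1\}$, and let $Y(a)$ be the potential outcome at time $t^{end}$. We call the two values of $a$ \textit{arms}, although every study patient is treated. The indicator $D$ is $1$ in the treated population and $0$ in the untreated training population. Expectations over patients are conditional on $D=1$ unless shown otherwise. The target is
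\[
\ATT=\E[Y(1)-Y(0)].
\]

A patient is selected for treatment at $t_0=t^{pre}$. Treatment begins after $t_0+\tau_0$ and no later than $t_1=t^{post}$. The before visit takes place at $t_0+U_0$ and the after visit at $t_1+U_1$, where $0\le U_a\le\tau_a$. Write $T_a=t^{end}-t_a>\tau_a$. We observe the i.i.d.\ sample
\[
\mathcal D_{obs}=\bigl\{(U_{0i},X_i^{t_0+U_{0i}},U_{1i},X_i^{t_1+U_{1i}})\bigr\}_{i=1}^n .
\]
The design of Dean et al.\ is $\tau_0=\tau_1=0$.

\subsection{Causal Effect Estimation with Varying Visit Times}

Let $f(x,k)$ be a fixed, pretrained model that predicts the outcome $k$ time units after measurement $x$. One choice is the true training regression $\mu(x,k)=\E[Y^{t+k}\mid X^t=x,D=0]$, but we do not require it. Define the \textit{score} and the \textit{surrogate curve} by
\[
S^u(a)=f\bigl(X^{t_a+u}(a),\,T_a-u\bigr),\qquad m_a(u)=\E[S^u(a)],\qquad 0\le u<T_a.
\]
Scores and outcomes are taken to be integrable, and processes jointly measurable. We write $S_0,S_1$ for the scores at the two actual visits.

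With $f=\mu$, the formula of Dean et al.\ reads $\ATT=m_1(0)-m_0(0)$. Our aim is to follow each curve from its window $[0,\tau_a]$ to the endpoint $T_a$. We say that the ATT is \textit{identified} under a set of assumptions if, for every $f$, two laws that satisfy them and give the same distribution of treated and training data have the same ATT.

\section{Causal Identification with Hidden Events}

\head{Proposition 1.} Under Assumptions 1--5 below, the curves extend continuously to $[0,T_a]$ and
\begin{equation}\label{att}
\ATT=m_1(T_1)-m_0(T_0).
\end{equation}
The ATT is identified if and only if each arm $a$ satisfies one of the following:
\begin{enumerate}
\item[(i)] hidden events are excluded, that is, $\rho_{a,1}=0$;
\item[(ii)] $\tau_a>0$ and, with $\log(1/0)=\infty$,
\begin{equation}\label{crit}
\sum_{j\ge1}\frac{\sqrt{\log(1/\rho_{a,j})}}{j^{3/2}}=\infty .
\end{equation}
\end{enumerate}
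If some arm satisfies neither, identification fails even with binary measurements, positivity and the perfect model $f=\mu$.

\subsubsection*{Standard Assumptions}

\head{Assumption 1} (Consistency). The before visit records $X^{t_0+U_0}(0)$ and the after visit records $X^{t_1+U_1}(1)$.

\head{Assumption 2} (Random Visit Times). Each $U_a$ is uniform on $[0,\tau_a]$, and $(U_0,U_1)$ is independent of the potential measurements and outcomes.

\medskip\noindent
A study can enforce Assumption 2 through its scheduling. The assumption is empty when $\tau_0=\tau_1=0$.

\subsubsection*{Assumptions on Hidden Events}

\head{Assumption 3} (Hidden Markov Events). For each arm there are a nonexplosive, time-homogeneous Markov jump process $(Z^u)_{u\ge0}$ on a standard Borel space and a bounded measurable function $b$ such that
\[
\E[S^u(a)\mid Z^u]=b(Z^u),\qquad 0\le u<T_a .
\]

We call the jumps of $Z$ \textit{hidden events}, and we set $m_a(u)=\E[b(Z^u)]$ for all $u\ge0$. The state space, initial law, rates and $b$ are unknown and may differ between arms. The state can contain a patient's frailty and entire sequence of earlier states. Rates can therefore be patient specific and unbounded. A state may leave no trace on the ECG and may never occur in training. The measurements themselves need not be Markov. Appendix~\ref{app:age} also lets the rates and $b$ change with time.

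\head{Assumption 4} (Event Count). The number $N_a$ of hidden events in $[0,T_a]$ satisfies $P(N_a\ge j)\le\rho_{a,j}$ for a given sequence $1=\rho_{a,0}\ge\rho_{a,1}\ge\cdots$ that tends to zero.

\medskip\noindent
No regularity of this sequence is required. Condition~(\ref{crit}) holds for every bounded count and for Poisson and negative binomial tails. In particular, it holds for every process with bounded rates. For $\rho_j=\exp\{-j/(\log j)^\beta\}$ at large $j$, it holds exactly when $\beta\le2$.

\subsubsection*{Untestable Assumption for AI Surrogacy}

Since treated outcomes are never seen, some link between scores and outcomes is unavoidable. We ask for it only as the prediction horizon shrinks to zero.

\head{Assumption 5} (Terminal Calibration). The limit $\lim_{u\uparrow T_a}\E[Y(a)-S^u(a)]$ is the same in the two arms.

\medskip\noindent
For ECGs, this holds if a recording taken at the endpoint would diagnose heart failure correctly on average. That recording is never made. Predictions from the recordings that are made may have any bias.

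Proposition 1 contains the identification theorem of Dean et al.\ (2026, Proposition 1). With $f=\mu$, their comparability and surrogacy assumptions give $m_a(u)=\E[Y(a)]$ for all $u<T_a$.\footnote{They impose positivity only at the two visits. If $\mu$ is undefined at a later measurement, read the score there as $\E[Y(a)\mid X^{t_a+u}(a)]$. These scores are unobserved and enter our proofs only through Assumptions 3 and 5.} So Assumptions 1--5 hold with a single hidden state and $\rho_{a,1}=0$, and (\ref{att}) becomes their formula. We do not use their two sufficiency assumptions. Section~\ref{sec:tox} gives a case in which our result applies and their formula has the wrong sign.

The two arms can be handled differently. An analyst who trusts comparability can take $\tau_0=0$ and vary only the after visit.

\section{Estimation and Inference of Treatment Effects}

For inference we consider progressive processes, which eventually stop jumping.

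\head{Assumption 6} (Progressive Events). We have $|f|\le1$ and $|b|\le1$. The bound in Assumption 4 holds for the total number of events in $[0,\infty)$, and $\rho_{a,j}\le e^{-\sqrt j}$ for all large $j$.

\medskip\noindent
The tail $e^{-\sqrt j}$ is far too heavy to satisfy (\ref{crit}), so the last clause excludes only irregular sequences among those that identify the effect.

Fix an arm with $\rho_1>0$ and $\tau>0$, and drop the index $a$. Put $L=\log(T/\tau)$ and $\psi_j=\log(1/\rho_j)$, and define
\begin{equation}\label{W}
I_j(\xi)=\int_0^{|\xi|}\arctan(v/j)\,dv,\qquad
W(\xi)=\min_{j\ge0}\{\psi_j+I_j(\xi)\},
\end{equation}
with $I_0(\xi)=\pi|\xi|/2$. The function $W$ measures how hard it is for the curve to oscillate at frequency $\xi$ in logarithmic time. A patient with $j$ events damps such an oscillation by about $e^{-I_j(\xi)}$, and such patients have probability at most $e^{-\psi_j}$.

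Write $\widehat\varphi(\xi)=\int e^{-i\xi s}\varphi(s)\,ds$. For a real $\varphi\in L^2[L,\infty)$, define a visit weight and an error bound by
\begin{align*}
w(u)&=e^{s-L-s^2}\varphi(s),\qquad s=\log(T/u),\\
J(\varphi)&=4\int_{\mathbb R}|1-\widehat\varphi|\,(1+W)e^{-W}d\xi+\frac{2\|\varphi\|_2}{\sqrt n}.
\end{align*}
For an arm with $\rho_1=0$, take $w=1$ and $J=n^{-1/2}$. Our estimator is the weighted before-and-after contrast
\begin{equation}\label{est}
\widehat{\ATT}=\frac1n\sum_{i=1}^n\bigl\{w_1(U_{1i})S_{1i}-w_0(U_{0i})S_{0i}\bigr\}.
\end{equation}

\head{Proposition 2.} Assume Assumptions 1--6, and that $\tau_a>0$ whenever $\rho_{a,1}>0$. For every $n$ and all fixed $\varphi_0,\varphi_1$, the root mean squared error of (\ref{est}) is at most $J_0+J_1$. Hence
\[
\widehat{\ATT}\pm(J_0+J_1)/\sqrt\alpha
\]
covers the ATT with probability at least $1-\alpha$.

\medskip\noindent
Minimizing $J$ is a convex problem that does not involve the data. The next result shows that the resulting weights are optimal on the logarithmic scale. Let $R_n$ be the minimax expected absolute error for the ATT under Assumptions 1--6, with the windows and sequences $\rho_a$ fixed. The worst case is over $f$ and the law, and estimators may know $f$ and the training distribution.

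\head{Proposition 3.} Assume Assumptions 1--6. Suppose that each arm satisfies (i) or (ii), and that at least one has $\rho_{a,1}>0$. With $\Xi$ a standard Cauchy variable, let
\begin{equation}\label{E}
\cE_n=\min_{a:\,\rho_{a,1}>0}\ \max_{y\ge0}
\Bigl\{\E\min\bigl(W_a(y\Xi),\tfrac12\log n\bigr)-y\log\frac{T_a}{\tau_a}\Bigr\}.
\end{equation}
Then $\cE_n\to\infty$, and
\[
R_n=e^{-(1+o(1))\cE_n},\qquad
\inf_{\varphi_0,\varphi_1}(J_0+J_1)=e^{-(1+o(1))\cE_n}.
\]

\noindent
Both results are proved in Appendix~\ref{app:inf}. The dimension of the measurement plays no role in either.

\section{Heterogeneous Effect Estimation}

Let $X^{base}$ be any covariate recorded at selection, possibly a further ECG. Define $\mathrm{CATT}(x)=\E[Y(1)-Y(0)\mid X^{base}=x]$.

\head{Proposition 4.} Assume Assumptions 1--4, with $X^{base}$ a constant coordinate of each hidden state and with the independence in Assumption 2 holding jointly with $X^{base}$. Suppose Assumption 5 holds within every subgroup $\{X^{base}\in G\}$ of positive probability. If each arm satisfies (i) or (ii), then $\mathrm{CATT}(x)$ is identified for almost every $x$.

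\medskip\noindent
The bound on the event count is needed only for the population as a whole.

\section{Examples}

The examples below are exact calculations. We report no analysis of patient data.

\subsection{Synthetic Event Counts}

\head{Corollary 1.} In Proposition 3, suppose the arms with hidden events share one sequence $\rho$. Let $r$ be the smallest of their ratios $\tau_a/T_a$.
\begin{enumerate}
\item[(a)] If $\psi_j/j\to\gamma\in(0,\infty]$ and $\theta=\arccos(e^{-\gamma})$, then
\[
R_n=n^{-\frac1\pi\arcsin\left(r^{\pi/(2\theta)}\right)+o(1)}.
\]
\item[(b)] If $\psi_j\sim\gamma j/(\log j)^2$ with $0<\gamma<\infty$, then
\[
\log(1/R_n)=(\log n)^{r^{\pi/\sqrt{8\gamma}}+o(1)}.
\]
\end{enumerate}

\noindent
By (a), any bounded or Poisson number of events has the same exponent as a single event. If the window covers half of the horizon, the rate is then $n^{-1/6+o(1)}$. Part (b) is the boundary case $\beta=2$, where the risk tends to zero more slowly than any power of $n$.

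\subsection{Delayed Toxicity in Cardio-Oncology}\label{sec:tox}

Let $Y$ indicate freedom from heart failure $T_1=4$ years after $t^{post}$, and let $f=\mu$. Start from any population that satisfies the assumptions of Dean et al., with $\E[Y(0)]=0.8$ and $\E[Y(1)]=0.9$. Now add an independent toxicity in the treated arm. Starting at $t^{post}$, it passes through two exponential waiting times of mean four years. The first event is silent. The second causes heart failure, which later ECGs reveal, so that the score becomes zero.

Assumptions 3--5 hold in the treated arm with three states, $b=(0.9,0.9,0)$ and at most two events. The curve is
\[
m_1(u)=0.9\,(1+u/4)\,e^{-u/4}.
\]
Thus $\ATT=1.8/e-0.8\approx-0.138$, while the fixed-visit formula gives $+0.1$. Delaying the after visit by up to two years does not correct the sign, because $m_1(2)\approx0.819>0.8$. No measurement taken up to $t^{post}$ distinguishes this population from the one without toxicity. Yet Proposition 1 identifies the harmful effect from any window $\tau_1>0$, without knowledge of the number of stages or their rates.

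\section{Discussion}

Several recent results weaken the assumptions of the surrogate index of Athey et al.\ (2025). Hung and Chen (2026) allow hidden confounding by using proxies, bridge functions and completeness, but they exclude direct effects. Liu and Ghassami (2026) allow direct effects by using an instrument and an additive outcome model. Hartog et al.\ (2026) learn from completed long-term experiments. Kallus and Mao (2025), and Dean et al.\ (2026) in their corrected estimator, use some treated outcomes.

Closest in spirit are methods that extrapolate in time. Tran et al.\ (2024) assume that the observed state is Markov. Shen (2026) assumes temporal factors of finite Hankel rank. Proposition 1 allows an unobserved state with no rank restriction, and its condition is both necessary and sufficient. To our knowledge, the threshold (\ref{crit}) and the risk formula (\ref{E}) are new. Our model contains that of the identification theorem of Dean et al. The other methods use different data, and their models are not nested in ours.

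The added generality has costs. Visit times must be unrelated to health, which is doubtful in routine care. Relaxing comparability needs a waiting period between selection and treatment. Terminal calibration cannot be checked without labels. Assumption 3 excludes effects that begin after a deterministic delay. Finally, convergence is slow when the window is short. Proposition 3 shows that no estimator avoids this, and (\ref{E}) quantifies the trade between a longer window and a larger sample.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Athey, S., Chetty, R., Imbens, G. and Kang, H. (2025). The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. \textit{Review of Economic Studies}.

Beurling, A. (1961). \textit{On Quasi-analyticity and General Distributions}. Lecture notes, Stanford University.

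Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Dean, F., Neufeld, A., Barrios, J., Tison, G. H. and Alaa, A. (2026). Artificial intelligence surrogates for treatment effect estimation with before-and-after data. arXiv:2609.27180.

Demanet, L. and Townsend, A. (2016). Stable extrapolation of analytic functions. arXiv:1605.09601.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \textit{Annals of Statistics} 22, 238--270.

\textit{Extrapolation beyond overlap: Minimax risk and model sensitivity}. Preprint, arXiv:2612.45279.

Fleming, T. R. and DeMets, D. L. (1996). Surrogate end points in clinical trials: Are we being misled? \textit{Annals of Internal Medicine} 125, 605--613.

Hartog, W., Lei, L., Rahurkar, M., Sahni, N. and Tang, Y. (2026). Many hands make light work: Long-term effect inference for the experiment reservoir. arXiv:2610.36352.

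Hung, T.-C. and Chen, Y.-C. (2026). The proximal surrogate index: Long-term treatment effects under unobserved confounding. arXiv:2601.17712.

Kallus, N. and Mao, X. (2025). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. \textit{Journal of the Royal Statistical Society B}.

Liu, J. and Ghassami, A. (2026). Causal inference for long-term effects from separate treatment and outcome data. arXiv:2612.00715.

Neuberger, J. W. (1972). Quasi-analyticity and semigroups. \textit{Bulletin of the AMS} 78, 909--922.

Paley, R. and Wiener, N. (1934). \textit{Fourier Transforms in the Complex Domain}. AMS.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Prentice, R. L. (1989). Surrogate endpoints in clinical trials: Definition and operational criteria. \textit{Statistics in Medicine} 8, 431--440.

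Ransford, T. (1995). \textit{Potential Theory in the Complex Plane}. Cambridge University Press.

Shen, D. (2026). From control to treatment: Causal forecasting beyond the observed panel. arXiv:2606.18512.

Tran, A., Bibaut, A. and Kallus, N. (2024). Inferring the long-term causal effects of long-term treatments from short-term experiments. arXiv:2311.08527.

Wiener, N. (1949). \textit{Extrapolation, Interpolation, and Smoothing of Stationary Time Series}. MIT Press.
\par}

\appendix

\section{Connection to Classical Surrogate Inference and Extrapolation}

The criterion of Prentice (1989) asks that outcome and treatment be independent given the surrogate. Athey et al.\ (2025) and Dean et al.\ (2026) apply versions of it to a measurement that is observed. Assumption 5 is a mean version for a later measurement that is not observed, and Assumptions 3 and 4 connect the two times.

Our analytic tools are classical. Lemma 2 adapts the idea of Beurling (1961) that sufficiently good approximation by analytic functions forces unique continuation. Neuberger (1972) surveys quasi-analyticity of semigroups, including work of Kendall, Kato and Beurling. The counterexamples use the one-sided functions of Paley and Wiener (1934). The weights in Appendix~\ref{app:upper} use the factorization from prediction theory (Wiener, 1949).

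Choosing linear weights by a worst-case bias bound, and matching them with a two-point lower bound, follows Donoho (1994) and Polyanskiy and Wu (2019). Power laws for extrapolating analytic functions appear in Demanet and Townsend (2016) and, for treatment effects without overlap, in arXiv:2612.45279. With one hidden event, the curve is a difference of completely monotone functions. The arcsine exponent for that deterministic problem is due to Brown and Grabovsky (2024). The step specific to this paper is the two-way correspondence between the tail of the event count and the weight $W$ (Lemmas 3 and 4).

\section{Identification Proof}\label{app:id}

The process $Z$ almost surely does not jump at a given time, so $m_a$ is continuous by dominated convergence. Assumption 5 then gives (\ref{att}). By Assumptions 1 and 2, $\E[S_a\mid U_a=u]=m_a(u)$, so the data determine $m_a$ on $[0,\tau_a]$. Under (i) the curve is constant on $[0,T_a]$, and $m_a(T_a)$ is identified. From now on we fix an arm with $\rho_1>0$.

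Let $q_k=\min\{j\ge1:\psi_j\ge k\}$ for $k\ge1$. Then
\begin{equation}\label{quant}
\text{(\ref{crit}) holds}\quad\Longleftrightarrow\quad\sum_{k\ge1}(kq_k)^{-1/2}=\infty .
\end{equation}
Indeed, $q_k^{-1/2}\asymp\sum_{j\ge q_k}j^{-3/2}$. Exchanging sums gives $\sum_j j^{-3/2}\sum_{k\le\psi_j}k^{-1/2}$, and the inner sum lies between $2\sqrt{\psi_j}-2$ and $2\sqrt{\psi_j}$.

\subsection{Sufficiency}

\head{Lemma 1.} Let $|b|\le B$. Let $m^{(j)}$ be either the curve of $Z$ stopped after $j$ events, or the curve of $Z$ conditional on having exactly $j$ events in $[0,\infty)$. Then $m^{(j)}$ extends holomorphically to $\Re\zeta>0$, and
\[
|m^{(j)}(\zeta)|\le B\,(|\zeta|/\Re\zeta)^j .
\]

\pf Construct $Z$ from its embedded chain and independent standard exponentials $E_1,E_2,\dots$, dividing each by the current exit rate to obtain the holding time. The total number of events is a function of the embedded chain. In both cases, given that chain, the state at time $u$ is a function of $(E_1/u,\dots,E_j/u)$. Averaging over the chain gives a function $\beta$, not depending on $u$, with $|\beta|\le B$ and
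\[
m^{(j)}(u)=\int_{\mathbb R_+^j}\beta(v)\,u^je^{-u(v_1+\cdots+v_j)}\,dv .
\]
Replace $u$ by $\zeta$ and take absolute values. $\square$

\head{Lemma 2.} Let $0<\delta<\tau<T$, and let $\mathcal N$ be the complex $\delta$-neighborhood of $[\tau,T]$. Let $g:[0,T]\to\mathbb R$ vanish on $[0,\tau]$. Suppose there are a constant $C$ and holomorphic functions $g_j$ on $\mathcal N$, for $j\ge1$, such that
\[
|g-g_j|\le C\rho_j\ \text{ on }\mathcal N\cap[0,T],\qquad
|g_j(u+iv)|\le Ce^{Cjv^2}\ \text{ on }\mathcal N .
\]
If (\ref{crit}) holds, then $g=0$ on $[0,T]$.

\pf We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. If a holomorphic function on the unit disc is bounded by $M$, and by $\epsilon\le M$ on $(-1,0]$, then it is bounded by $\epsilon^{1/5}M^{4/5}$ on $[0,1/2]$. This holds because the slit has harmonic measure $1-\frac4\pi\arctan\sqrt x>\frac15$ at each $x\in(0,1/2]$.

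Divide $g$ and $g_j$ by $C$. Fix $\eta>0$ with $2\eta<\delta$ and $4C\eta^2\le1/20$. For $k\ge32$, put $j=\max(k,q_k)$ and $h_k=\eta\sqrt{k/j}$. Suppose $|g|\le e^{-k}$ on $[0,t]$ for some $t\in[\tau,T]$. On the disc with center $t$ and radius $2h_k$ we have $|g_j|\le e^{k/20}$. On its left radius we have $|g_j|\le2e^{-k}$. Therefore
\[
|g|\le e^{-k}+2e^{-4k/25}\le e^{-k/8}\quad\text{on }[0,\min(t+h_k,T)].
\]

By (\ref{quant}) and Cauchy condensation,
\[
\sum_l h_{8^l}=\eta\sum_l\min\{1,(8^l/q_{8^l})^{1/2}\}=\infty .
\]
Given $l_0\ge2$, choose $l_1$ with $\sum_{l=l_0}^{l_1}h_{8^l}\ge T$. Start at $t=\tau$ and apply the step above with $k=8^{l_1},8^{l_1-1},\dots,8^{l_0}$. This gives $|g|\le\exp(-8^{l_0-1})$ on $[0,T]$. Let $l_0\to\infty$. $\square$

\medskip
Now assume (ii), and take two laws with the same observed distribution. Let $g$ be the difference of their curves, and $g_j$ the difference after stopping both processes at $j$ events. Let $B$ bound both functions $b$. Then $g=0$ on $[0,\tau]$ and $|g-g_j|\le4B\rho_j$ on $[0,T]$. Lemma 1 gives $|g_j(u+iv)|\le2B\exp\{jv^2/(2u^2)\}$. Lemma 2 with $\delta=\tau/2$ yields $g(T)=0$. This proves sufficiency in Proposition 1.

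For Proposition 4, multiply the scores, the outcomes and $b$ by $1\{X^{base}\in G\}$. The same argument identifies $\E[(Y(1)-Y(0))1\{X^{base}\in G\}]$ for every measurable $G$. These integrals determine the CATT almost everywhere. $\square$

\subsection{Necessity}\label{app:nec}

Call a curve \textit{admissible} if it equals $\E[b(Z^u)]$ for a process with $|b|\le1$ whose total event count $N$ on $[0,\infty)$ satisfies $P(N\ge j)\le\rho_j$. Multiplying by a number in $[-1,1]$ preserves admissibility.

\head{From curves to laws.} Every admissible curve $m$ arises from a law satisfying our assumptions. Take $X^t=Y^t\in\{-1,1\}$. In training, let $X^t$ be a fair sign that is constant in time. Then positivity holds, and we take $f(x,k)=\mu(x,k)=x$. In the chosen arm, set $X^{t_a+u}(a)=1$ exactly when an independent uniform variable is at most $(1+b(Z^u))/2$. In the other arm use an independent, constant fair sign. Let $X^t(1)=X^t(0)$ for $t<t^{post}$.

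The observed law depends on $m$ only through its restriction to $[0,\tau]$, and $\ATT=(2a-1)m(T)$. So it suffices to find an admissible curve that vanishes on $[0,\tau]$ but not at $T$, and to compare it with its negative. If $\tau=0$, the curve $\rho_1(1-e^{-u})$ works.

For $\tau>0$ we use the next lemma. By (\ref{W}), the function $W$ is even, nondecreasing in $|\xi|$ and $\pi/2$-Lipschitz, and $0\le W\le\pi|\xi|/2$.

\head{Lemma 3.} There is $c_0>0$, depending only on $\rho_1$, with the following property. If $A\in L^2(\mathbb R)$ is real and continuous and $|\widehat A(\xi)|\le(1+\xi^2)^{-3}e^{-W(\xi)}$, then
\[
m(u)=c_0\,e^{-s^2}A(s),\qquad s=\log(T/u),\qquad m(0)=0,
\]
is admissible.

\pf Let $g(s)=e^{-s^2}A(s)$. Its transform is the convolution of $\widehat A$ with a Gaussian. Since $W$ is Lipschitz,
\[
|\widehat g(\xi)|+|\widehat g\,'(\xi)|\le C(1+|\xi|)^{-6}e^{-W(\xi)} .
\]

For $j\ge1$, let $G_j$ be a sum of $j$ standard exponentials. Put $d_j=\E\log G_j$ and $\varepsilon_j=d_j-\log G_j$. Then
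\[
\gamma_j(\xi):=\E e^{-i\xi\varepsilon_j}=e^{-i\xi d_j}\,\Gamma(j+i\xi)/\Gamma(j).
\]
The product formula for the gamma function gives
\[
|\gamma_j(\xi)|^{-2}=\prod_{l\ge j}\Bigl(1+\frac{\xi^2}{l^2}\Bigr),\qquad
\Bigl|\frac{\gamma_j'(\xi)}{\gamma_j(\xi)}\Bigr|=\Bigl|\sum_{l\ge j}\frac{\xi}{l(l+i\xi)}\Bigr|\le2|\xi| .
\]
Differentiation in $\xi$ shows that $\frac12\int_j^\infty\log(1+\xi^2/l^2)\,dl=I_j(\xi)$. Hence $|\gamma_j(\xi)|^{-1}\le(1+|\xi|)e^{I_j(\xi)}$.

Take a smooth partition of unity $\chi(\xi-k)$, $k\in\mathbb Z$, with $\chi$ supported in $[-1,1]$. Choose $j_k\ge1$ such that
\[
\psi_{j_k}+I_{j_k}(k)\le W(k)+\psi_1 .
\]
A minimizer in (\ref{W}) will do, with $0$ replaced by $1$. Define $\nu_k$ by
\[
\widehat\nu_k(\xi)=-i\xi\,\chi(\xi-k)\,\widehat g(\xi)/\gamma_{j_k}(\xi).
\]
The bounds above give $|\widehat\nu_k|+|\widehat\nu_k'|\le C(1+|k|)^{-3}\rho_{j_k}$ on a support of length two. By Cauchy--Schwarz and Plancherel,
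\[
\|\nu_k\|_1\le C\bigl(\|\widehat\nu_k\|_2+\|\widehat\nu_k'\|_2\bigr)\le C(1+|k|)^{-3}\rho_{j_k}.
\]
Comparing Fourier transforms, $-g'$ is the sum in $L^1$ of the convolutions of $\nu_k$ with the law of $\varepsilon_{j_k}$. Take real parts and integrate over $[s,\infty)$ to obtain
\begin{equation}\label{mix}
g(s)=\sum_k\int\Re\nu_k(v)\,P(v+\varepsilon_{j_k}\ge s)\,dv .
\end{equation}

Give a patient type $(k,v)$ with density $c_0|\Re\nu_k(v)|$. This patient has $j_k$ events, separated by exponential times of mean $Te^{-v-d_{j_k}}$. Set $b=0$ before the last event and $b=\operatorname{sign}\Re\nu_k(v)$ after it. All remaining patients have no events and $b=0$. The last event occurs by time $u$ exactly when $v+\varepsilon_{j_k}\ge s$, so by (\ref{mix}) the curve is $c_0g$. For $j\ge1$ and $c_0$ small enough,
\[
P(N\ge j)\le c_0\sum_{k:\,j_k\ge j}\|\nu_k\|_1\le c_0C\rho_j\le\rho_j .
\]
The case $j=1$ also shows that the types have total mass at most one. $\square$

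\head{One-sided functions.} Let $V\ge0$ be even and continuous, with $\int V/(1+\xi^2)\,d\xi<\infty$. Its outer function is
\[
O_V(\zeta)=\exp\Bigl\{\frac1\pi\int_{\mathbb R}\frac{\zeta\,V(\xi)}{\zeta^2+\xi^2}\,d\xi\Bigr\},\qquad\Re\zeta>0 .
\]
It is holomorphic, it is real on the positive axis, and it satisfies
\begin{equation}\label{outer}
\log|O_V(y+i\xi)|=\E\,V(\xi+y\Xi).
\end{equation}
So $|O_V|\ge1$, and its boundary modulus is $e^V$. The Paley--Wiener theorem states that the Laplace transform maps $L^2[0,\infty)$ onto the Hardy space $H^2$ of this half-plane, with the Fourier transform as boundary value. Thus $(1+\zeta)^{-6}/O_V(\zeta)$ is the Laplace transform of a nonzero, real, continuous function $A_V$ with
\begin{equation}\label{AV}
A_V=0\ \text{ on }(-\infty,0],\qquad|\widehat A_V(\xi)|=(1+\xi^2)^{-3}e^{-V(\xi)} .
\end{equation}

\head{Completing the proof.} Suppose (\ref{crit}) fails, and put $\xi_k=\sqrt{kq_k}$. By (\ref{quant}), $\sum_k1/\xi_k<\infty$, so $q_k\ge2$ for large $k$. For such $k$, take $j=q_k-1$ in (\ref{W}) and use $I_j(\xi)\le\xi^2/(2j)$. This gives $W(\xi)\le2k$ for $|\xi|\le\xi_k$. Hence $W(\xi)\le C+2\#\{k:\xi_k<|\xi|\}$, and
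\begin{equation}\label{krein}
\int_{\mathbb R}\frac{W(\xi)}{1+\xi^2}\,d\xi<\infty .
\end{equation}
Choose $s_*$ within distance $L$ of the left end of the support of $A_W$, with $A_W(s_*)\ne0$. Apply Lemma 3 to $A(s)=A_W(s_*-s)$. The resulting curve vanishes for $s\ge L$, which is $u\le\tau$. It is nonzero at $s=0$, which is $u=T$. This proves Proposition 1. $\square$

\medskip
The last construction used only (\ref{krein}). Together with sufficiency, it shows that (\ref{crit}) forces the integral in (\ref{krein}) to diverge.

\section{Age-Dependent Dynamics}\label{app:age}

\head{Proposition 5.} For an arm with $\tau>0$, relax Assumption 3 as follows. The jump kernel at time $u$ is $e^{h(z,z',u)}\lambda(z,dz')$, where each $\lambda(z,\cdot)$ is a finite measure, and $\E[S^u\mid Z^u]=b(Z^u,u)$. The functions $h$ and $b$ are real for real $u$. They are holomorphic in $u$ and uniformly bounded on a fixed complex neighborhood of $[0,T]$. Then, under Assumptions 1, 2 and 4, $m(T)$ is identified if and only if (\ref{crit}) holds.

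\pf Necessity is inherited from the smaller model. For sufficiency, let $m^{(j)}(u)$ be the expectation of $b(Z^u,u)$ restricted to paths with at most $j$ events by time $u$. Then $|m-m^{(j)}|\le B\rho_j$ on $[0,T]$, where $B$ bounds $|b|$.

Rescale $[0,u]$ to $[0,1]$. The jump kernel at $t\in[0,1]$ becomes $H_u\lambda$, where $H_\zeta(z,z',t)=\zeta e^{h(z,z',\zeta t)}$. Consider a path $z(\cdot)$ with states $z_0,\dots,z_l$ and jump times $t_1<\dots<t_l$, where $l\le j$. Its contribution to $m^{(j)}(u)$ is
\[
b(z_l,u)\prod_{k=1}^lH_u(z_{k-1},z_k,t_k)\,
\exp\Bigl\{-\int_0^1\!\!\int H_u(z(t),z',t)\,\lambda(z(t),dz')\,dt\Bigr\},
\]
integrated against a measure that does not depend on $u$.

Replace $u$ by $\zeta=u+iv$ in a small neighborhood of $[\tau,T]$. The derivative of $H$ is real on the real axis, so Taylor's theorem and Cauchy's estimates give, uniformly,
\[
|H_\zeta|\le(1+Cv^2)H_u,\qquad\Re H_\zeta\ge(1-Cv^2)H_u .
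\]
The integrand is therefore bounded by $B\{(1+Cv^2)/(1-Cv^2)\}^j$ times the path density for the kernel $(1-Cv^2)H_u\lambda$. That density integrates to at most one. By the theorems of Fubini and Morera, $m^{(j)}$ is holomorphic, and it is bounded by $Be^{C'jv^2}$. Apply Lemma 2 to the difference of two curves as before. $\square$

\section{Inference Proofs}\label{app:inf}

We again fix an arm with $\rho_1>0$. Constants may depend on $\rho$ and $L$, but not on $n$. Assumption 6 gives
\begin{equation}\label{growth}
W(\xi)\ge\tfrac\pi8|\xi|^{2/3}\quad\text{for large }|\xi| .
\end{equation}
Indeed, $\psi_j\ge|\xi|^{2/3}$ when $j>|\xi|^{4/3}$, and $I_j(\xi)\ge\frac\pi8|\xi|^{2/3}$ otherwise.

\subsection{Proof of Proposition 2}

\head{Lemma 4.} For an admissible curve $m$, the function $M(s)=e^{-s^2}m(Te^{-s})$ satisfies
\[
|\widehat M|\le21(1+W)e^{-W}.
\]

\pf Condition on $N=j$, and write $M_j$ for the corresponding function. By Lemma 1, we may shift the Fourier integral to $\Im s=-\theta\operatorname{sign}\xi$ for $0\le\theta<\pi/2$. This gives
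\[
|\widehat M_j(\xi)|\le\sqrt\pi\,e^{\pi^2/4}e^{-\theta|\xi|}(\cos\theta)^{-j}.
\]
Direct calculation, with $\tan\theta=|\xi|/j$ when $j\ge1$, shows that
\begin{equation}\label{dual}
I_j(\xi)=\sup_{0\le\theta<\pi/2}\{\theta|\xi|+j\log\cos\theta\}.
\end{equation}
So $|\widehat M_j|\le21e^{-I_j}\le21\min(1,e^{-W}/\rho_j)$. The bound on the event count implies $P(\rho_N\le v)\le v$ for $0<v<1$. Averaging over $N$ gives
\[
|\widehat M|\le21\int_0^1\min(1,e^{-W}/v)\,dv=21(1+W)e^{-W}.\qquad\square
\]

The variable $\log(T/U)$ has density $e^{L-s}$ on $[L,\infty)$. Hence
\[
\E[w(U)S]=\int\varphi M,\qquad
\E[w(U)^2]=\int e^{s-L-2s^2}\varphi(s)^2\,ds\le e^{1/8}\|\varphi\|_2^2 .
\]
Since $m(T)=M(0)$, Fourier inversion and Plancherel bound the bias by $(2\pi)^{-1}\int|1-\widehat\varphi|\,|\widehat M|$. By Lemma 4, the root mean squared error in this arm is at most $J$. In an arm without hidden events, the sample mean is unbiased and has variance at most $1/n$. Minkowski's inequality combines the two arms, whatever their dependence. Markov's inequality gives the coverage. $\square$

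\subsection{Proof of Proposition 3: upper bound}\label{app:upper}

Put $\ell=\frac12\log n$ and $W_\ell=\min(W,\ell)$, and define
\[
\Pi(y)=\E W_\ell(y\Xi)=\frac1\pi\int\frac{yW_\ell(\xi)}{\xi^2+y^2}\,d\xi,\qquad
\cE=\max_{y\ge0}\{\Pi(y)-Ly\}.
\]
The integral in (\ref{krein}) diverges, so $\Pi(1)\to\infty$ and $\cE\to\infty$. Differentiating the kernel gives $|\Pi'|\le\Pi/y$ and $|\Pi''|\le2\Pi/y^2$. It also gives
\begin{equation}\label{tangent}
\tfrac16W_\ell(y)\ \le\ \Pi(y)-y\Pi'(y)=\frac1\pi\int\frac{2y^3W_\ell(\xi)}{(\xi^2+y^2)^2}\,d\xi\ \le\ y .
\end{equation}
The lower bound comes from $|\xi|\ge y$, and the upper bound from $W\le\pi|\xi|/2$. The Cauchy law is symmetric and unimodal, and $W_\ell$ is nondecreasing in $|\xi|$ and Lipschitz. Therefore
\begin{equation}\label{center}
\Pi(y)\le\E W_\ell(\xi+y\Xi)\le\Pi(y)+\pi|\xi|/2 .
\end{equation}

For $\sigma\in\{0,1\}$, let $y_\sigma$ maximize $\Pi(y)-Ly+\sigma y^{3/5}$. We claim that
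\begin{equation}\label{ys}
y_\sigma\to\infty,\qquad\Pi(y_\sigma)\le(L+1)y_\sigma,\qquad y_\sigma=O(\cE^{3/2}).
\end{equation}
For large $n$ the maximum is interior, so $\Pi'(y_\sigma)=L-\frac35\sigma y_\sigma^{-2/5}$. The second claim follows from (\ref{tangent}). The maximum value then lies between $\cE$ and $y_\sigma+y_\sigma^{3/5}$, which proves the first. Since this value is positive and $\Pi\le\ell$, we have $y_\sigma=O(\ell)$. Now (\ref{growth}) and (\ref{tangent}) give $cy_\sigma^{2/3}\le\cE+y_\sigma^{3/5}$, which proves the third.

Set $\delta=1/\Pi(y_0)$ and $V=(1-\delta)W_\ell$. Let $\mathcal O$ be the operator that multiplies Laplace transforms by $O_V$. Both $O_V$ and $1/O_V$ are bounded. By Paley--Wiener, $\mathcal O$ and $\mathcal O^{-1}$ preserve real $L^2[t,\infty)$ for every $t\ge0$.

Fix an integer $p\ge1$. Take a bounded function on $[0,1]$ with integral one and vanishing moments of orders $1,\dots,p-1$. Rescale it to a kernel $K$ on $[0,\epsilon]$, where $\epsilon=e^{-\cE/p}<L$ for large $n$. Then $\|K\|_2\le C_p\epsilon^{-1/2}$ and $|1-\widehat K(\xi)|\le C_p|\epsilon\xi|^p$. Define
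\[
\kappa=1_{[0,L)}\,\mathcal O^{-1}K,\qquad
\varphi=K-\mathcal O\kappa=\mathcal O\bigl(1_{[L,\infty)}\,\mathcal O^{-1}K\bigr).
\]
The last expression shows that $\varphi\in L^2[L,\infty)$. By Plancherel on the line $\Re\zeta=y_0$, together with (\ref{outer}) and (\ref{center}),
\[
\|\kappa\|_2\le e^{y_0L}\|e^{-y_0s}\mathcal O^{-1}K\|_2
\le e^{y_0L-(1-\delta)\Pi(y_0)}\|K\|_2=e^{1-\cE}\|K\|_2 .
\]

On $[L,\infty)$ we have $\varphi=-\mathcal O\kappa$, so $\|\varphi\|_2\le\sqrt n\,\|\kappa\|_2$. Also $|\widehat K-\widehat\varphi|=e^V|\widehat\kappa|$. By Cauchy--Schwarz and (\ref{growth}),
\[
\int|\widehat K-\widehat\varphi|(1+W)e^{-W}
\le\|\widehat\kappa\|_2\,\|(1+W)e^{-\delta W}\|_2\le C\delta^{-2}\|\kappa\|_2 .
\]
By (\ref{ys}), $\delta^{-2}=O(\cE^3)$. Altogether,
\[
J(\varphi)\le C_p\bigl(\epsilon^p+\cE^3\epsilon^{-1/2}e^{-\cE}\bigr)
\le C_p'\,\cE^3e^{-(1-1/(2p))\cE}.
\]
As $p$ is arbitrary, $\inf J\le e^{-(1-o(1))\cE}$. An arm without hidden events contributes $n^{-1/2}\le e^{-\cE_n}$. With Proposition 2, this gives
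\[
R_n\le\inf(J_0+J_1)\le e^{-(1-o(1))\cE_n}.
\]

\subsection{Proof of Proposition 3: lower bound}

We first evaluate the case of a linear weight. If $W(\xi)$ is replaced by $\theta|\xi|$, integration gives
\[
\Pi(y)=\frac{\theta y}\pi\log\Bigl(1+\frac{\ell^2}{\theta^2y^2}\Bigr)+\frac{2\ell}\pi\arctan\frac{\theta y}\ell,\qquad
\Pi'(y)=\frac\theta\pi\log\Bigl(1+\frac{\ell^2}{\theta^2y^2}\Bigr).
\]
Solving $\Pi'(y)=L$ yields
\begin{equation}\label{linear}
\max_{y\ge0}\{\Pi(y)-Ly\}=\frac{2\ell}\pi\arcsin e^{-\pi L/(2\theta)} .
\end{equation}
Our $W$ is at most $\pi|\xi|/2$. Hence $\cE\le(1-c)\ell$ for some $c>0$.

Let $A=A_{W_\ell}$ be as in (\ref{AV}). We show that $|A|$ reaches $e^{-(1+o(1))\cE}$ somewhere in $[0,L]$. Put $F(v)=\int_0^\infty A(s)^2e^{-2vs}ds$ for $v>0$. By Plancherel,
\[
F(v)=\frac1{2\pi}\int|1+v+i\xi|^{-12}\,|O_{W_\ell}(v+i\xi)|^{-2}\,d\xi .
\]
Apply (\ref{outer}) and (\ref{center}), restricting to $|\xi|\le1$ for the lower bound:
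\begin{equation}\label{F}
c(2+v)^{-12}e^{-2\Pi(v)}\le F(v)\le e^{-2\Pi(v)} .
\end{equation}

Take $y=y_1$ and $\Delta=\frac35y^{-2/5}$, so that $\Pi'(y)=L-\Delta$. Let $Q$ be the probability measure with density $A(s)^2e^{-2ys}/F(y)$. The derivative bounds and (\ref{ys}) give $|\Pi''|\le C/y$ on $[y/2,3y/2]$. For $|\eta|\le y/2$, (\ref{F}) and Taylor's theorem then give
\[
\int e^{-2\eta(s-L+\Delta)}\,Q(ds)=e^{2\eta\Pi'(y)}\frac{F(y+\eta)}{F(y)}\le Cy^{12}e^{C\eta^2/y}.
\]
Markov's inequality with $\eta=\pm\Delta y/C$ yields
\[
Q(|s-L+\Delta|>\Delta)\le2Cy^{12}e^{-cy^{1/5}}\to0 .
\]
Since $\Pi(y)-Ly\le\cE$, it follows that for large $n$,
\[
\int_{L-2\Delta}^LA(s)^2\,ds\ge\tfrac12e^{2y(L-2\Delta)}F(y)\ge\exp\{-2\cE-O(y^{3/5})\}.
\]
By (\ref{ys}), $y^{3/5}=O(\cE^{9/10})$. So some $s_*\le L$ has $|A(s_*)|\ge e^{-(1+o(1))\cE}$.

Let $A_1$ be the part of $A$ with frequencies in $\{\xi:W(\xi)\le\ell\}$. By (\ref{AV}), $\|A-A_1\|_\infty\le e^{-\ell}=n^{-1/2}$, and the function $s\mapsto A_1(s_*-s)$ satisfies the hypothesis of Lemma 3. Take $c_0\le1/4$ there. For $s\ge L$ we have $A(s_*-s)=0$. The resulting admissible curve therefore satisfies
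\[
\sup_{[0,\tau]}|m|\le\frac1{4\sqrt n},\qquad
|m(T)|\ge c_0\bigl(|A(s_*)|-n^{-1/2}\bigr)\ge e^{-(1+o(1))\cE},
\]
where the last step uses $\cE\le(1-c)\ell$.

Build the laws for $m$ and $-m$ as in Appendix~\ref{app:nec}. They have the same $f$ and the same training distribution. Signs with means $\pm x$, where $|x|\le1/2$, have Kullback--Leibler divergence at most $4x^2$. So the two samples have divergence at most $1/4$, and total variation distance below $1/2$ by Pinsker's inequality. Their ATTs differ by $2|m(T)|$. Le Cam's two-point bound gives $R_n\ge|m(T)|/2$. Applying this to the arm that attains the minimum in (\ref{E}) completes the proof. $\square$

\subsection{Proof of Corollary 1}

(a) For $0<\theta'<\theta$, the sequence $\psi_j+j\log\cos\theta'$ is bounded below. So (\ref{dual}) gives $W(\xi)\ge\theta'|\xi|-C$. The choice $j=\lceil|\xi|\cot\theta\rceil$ gives $W(\xi)\le(\theta+o(1))|\xi|$. The quantity $\cE$ is monotone in $W$, and it changes by at most $C$ when $W$ is shifted by $C$. The claim now follows from (\ref{linear}).

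(b) For large $\xi>0$, the choice $j=\lceil\xi\log\xi/\sqrt{2\gamma}\rceil$ gives $W(\xi)\le(\sqrt{2\gamma}+o(1))\xi/\log\xi$. A minimizing $j$ therefore satisfies $j/\xi\to\infty$ and $\log j\sim\log\xi$. For such $j$ we have $I_j(\xi)\sim\xi^2/(2j)$, and the arithmetic--geometric mean inequality gives $W(\xi)\sim\sqrt{2\gamma}\,\xi/\log\xi$.

Fix $x\in(0,1)$ and put $y=\ell^x$. Split the integral below at $y$ and at the point where $W=\ell$, which is of order $\ell\log\ell$. The two outer pieces tend to zero, and
\[
\frac{\Pi(y)}y=\frac2\pi\int_0^\infty\frac{W_\ell(\xi)}{\xi^2+y^2}\,d\xi\ \longrightarrow\ \frac{\sqrt{8\gamma}}\pi\log\frac1x .
\]
This limit equals $L$ at $x_*=e^{-\pi L/\sqrt{8\gamma}}$. For $x<x_*$ we obtain $\cE\ge c\ell^x$. For $x>x_*$ we obtain $y_0<\ell^x$ for large $n$, because $\Pi(y)/y$ is decreasing. Also $\cE\le y_0$ by (\ref{tangent}). Thus $\cE=\ell^{x_*+o(1)}$, and Proposition 3 gives the result. $\square$

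\end{document}
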